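# Finite length of interior proximal sequences in convex second-order cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Chen proved that their interior proximal algorithm for convex second-order cone programs converges under extra conditions on the solution set or on the proximal distance. For solvable problems with an arbitrary closed convex objective, we study the stronger property that the iterates have finite length. On any product of second-order cones, it holds for every distance of their class $\mathcal F_2$ that is symmetric up to a constant factor on bounded sets, provided that the errors decay fast enough. On a single cone of dimension at least three, we obtain an exact criterion for the distances built from a univariate function $\phi$ by their third construction: all exact runs have finite length if and only if $\phi'(0+)>-\infty$. We also remove their conditions on the solution set and on boundary continuity from the convergence theorem on a single cone, for the classes $\mathcal F_1(\mathcal K)$ and $\mathcal F_2(\operatorname{int}\mathcal K)$, under their error conditions and with nonsummable step sizes.

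*Keywords:* Second-order cone; Interior proximal method; Bregman distance; Self-contracted sequence; Finite length

## 1. Introduction

The subject of this paper is the convex second-order cone program
$$\min\{f(x): Ax=b,\ x\in\mathcal K\}.\tag{1}$$
Here $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and $\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_r}$ is a product of second-order cones (SOCs)
$$\mathcal K^{l}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}:x_1\ge\|x_2\|\}.$$
We call a factor *curved* if $n_i\ge3$. The other factors are polyhedral. We write $\mathcal V=\{x:Ax=b\}$, allowing $\mathcal V=\mathbb R^n$, and denote the optimal set and value by $X_*$ and $f_*$.

An interior proximal method solves, exactly or approximately, the subproblems
$$x^k=\operatorname{argmin}\{\lambda_kf(x)+H(x,x^{k-1}):x\in\mathcal V\},\tag{2}$$
where the proximal distance $H$ keeps the iterates in $\operatorname{int}\mathcal K$. Building on Auslander and Teboulle [1], Pan and Chen [11] introduced two families $\mathcal F_1$ and $\mathcal F_2$ of such distances, and three ways of constructing them from a univariate function $\phi$. Their main theorem [11, Theorem 3.2] gives convergence of $\{x^k\}$ in three cases:

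- $X_*$ is a singleton.
- $H$ has certain continuity properties at the boundary, and distinct solutions have distinct spectral values.
- $H$ lies in the smallest of their subclasses of $\mathcal F_2$.

We strengthen the conclusion from convergence to *finite length*, that is, $\sum_k\|x^k-x^{k-1}\|<\infty$. No smoothness, growth or tameness of $f$ is assumed. Our results for solvable problems are as follows.

1. On any product of SOCs, the length is finite if $H\in\mathcal F_2(\operatorname{int}\mathcal K)$ is symmetric up to a constant factor on bounded sets and the errors decay fast enough (Theorem 4.1). The step sizes are arbitrary. This covers the examples that [11] gives for the last two cases above.
2. On $\mathcal K^n$ with $n\ge3$, a distance from the third construction gives finite length for all exact runs if and only if $\phi'(0+)>-\infty$ (Theorem 5.1). This condition is also equivalent to the continuity property (P7′) of [11].
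3. If $\mathcal K$ has at most one curved factor, convergence to a solution holds for every $H\in\mathcal F_1(\mathcal K)\cup\mathcal F_2(\operatorname{int}\mathcal K)$, under the error conditions of [11] and with $\sum_k\lambda_k=\infty$ (Theorem 3.1).

The classical convergence proofs [1,5] rely on continuity of the distance at the boundary. Pauwels [12] showed that, for continuous Legendre kernels on compact convex sets, this continuity holds only on polytopes.

Finite length is known for Euclidean proximal and proximal-gradient sequences of convex functions, because they are self-contracted [3,7]. Bounded self-contracted curves also have finite length in Riemannian manifolds [8], in finite-dimensional normed spaces [13] and in a large class of metric spaces [14]. These theorems do not apply here: $\sqrt H$ need not be a metric, and its local geometry degenerates at the boundary, where solutions usually lie. Recently Chen, Fan and So [6] obtained finite length for Bregman methods with separable kernels, for possibly nonconvex objectives satisfying a scaled Kurdyka–Łojasiewicz inequality. Our kernels are not separable, and a convex function need not satisfy a Kurdyka–Łojasiewicz inequality [4].

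The closest method is that of Zolotov [14]. Lemma 4.1 below uses the potential function of his Lemma 11, with an update that avoids the triangle inequality. The use of Ramsey's theorem also follows [14]. We replace his geodesic geometry by a rank argument and by a Hessian inequality valid throughout $\mathcal F_2$.

Throughout, $e$ is a fixed point of $\operatorname{int}\mathcal K$, and $\preceq$ is the semidefinite order. We assume that $\operatorname{dom}f$ meets $\mathcal V\cap\operatorname{int}\mathcal K$ and that $X_*\ne\emptyset$.

## 2. Preliminaries

The Bregman distance of a convex function $h$ that is differentiable at $x$ is
$$D(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle.$$
It satisfies the three-point identity
$$D(z,y)-D(x,y)=D(z,x)-\langle\nabla h(y)-\nabla h(x),z-x\rangle.\tag{3}$$
For any points $x_j\in\mathbb R^l$, the matrix $(D(x_a,x_j))_{a,j}$ has rank at most $l+2$.

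The spectral values of $x=(x_1,x_2)$ are $\lambda_\pm(x)=x_1\pm\|x_2\|$. Let $\omega(x)=x_2/\|x_2\|$, or any unit vector if $x_2=0$, and let $c_\pm(x)=\frac12(1,\pm\omega(x))$. Then $x=\lambda_-c_-+\lambda_+c_+$.

For $\phi\in C^2(0,\infty)$ with $\phi''>0$, put $h_\phi(x)=\phi(\lambda_-(x))+\phi(\lambda_+(x))$. On $\mathcal K^1$ this means $2\phi(x)$, and on a product we sum over the factors. By [11, Lemma 2.2], $h_\phi$ is $C^2$ on the interior, and on one factor
$$\nabla h_\phi=2\phi'(\lambda_-)c_-+2\phi'(\lambda_+)c_+.$$
Each eigenvalue of $\frac12\nabla^2h_\phi$ is $\phi''(\lambda_-)$, $\phi''(\lambda_+)$ or the mean of $\phi''$ over $[\lambda_-,\lambda_+]$.

Let $d$ and $D_\phi$ be the Bregman distances of $\phi$ and $h_\phi$. Set
$$u(x)=\lambda_+(x)-\lambda_-(x),\qquad w(x)=\phi'(\lambda_+(x))-\phi'(\lambda_-(x)).$$

**Lemma 2.1.** *Let $z,x\in\operatorname{int}\mathcal K^l$, $l\ge2$, have spectral values $z_\pm$ and $x_\pm$. Put $\nu=\frac14\|\omega(z)-\omega(x)\|^2\in[0,1]$. Then*
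$$D_\phi(z,x)=(1-\nu)[d(z_-,x_-)+d(z_+,x_+)]+\nu[d(z_-,x_+)+d(z_+,x_-)],\tag{4}$$
$$D_\phi(z,x)=d(z_-,x_-)+d(z_+,x_+)+\tfrac14u(z)w(x)\|\omega(z)-\omega(x)\|^2.\tag{5}$$

**Proof.** The number $2\langle c_i(z),c_j(x)\rangle$ is $1-\nu$ for $i=j$ and $\nu$ otherwise. Substitution in the definition of $D_\phi$ gives (4). The second bracket in (4) exceeds the first by $u(z)w(x)$, which gives (5). □

## 3. Interior proximal methods

We use the following properties from [11, Section 3]. A *proximal distance* $H\ge0$ has domain $\mathcal C_1\times\mathcal C_2$, where $\operatorname{int}\mathcal K\subseteq\mathcal C_i\subseteq\mathcal K$. For each interior $y$, the function $H(\cdot,y)$ vanishes at $y$, is continuous and strictly convex on $\mathcal C_1$, has bounded level sets, and is $C^1$ on $\operatorname{int}\mathcal K$. The two families are defined by the inequality
$$E(z,y)-E(z,x)\ge\langle\nabla_1H(x,y),z-x\rangle\qquad(x,y\in\operatorname{int}\mathcal K).\tag{6}$$

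**Definition 3.1.** Let $H$ be a proximal distance.

(a) $H\in\mathcal F_1(\mathcal K)$ if $\mathcal C_1=\mathcal K$ and, with $E(z,x)=H(z,x)$, inequality (6) holds and $E(z,\cdot)$ has bounded level sets for all $z\in\mathcal K$.

(b) $H\in\mathcal F_2(\operatorname{int}\mathcal K)$ if (6) holds with $E(z,x)=H(x,z)$ for all $z\in\mathcal C_2$.

(c) In either case, $H$ is *boundary continuous* if $E(z,y^k)\to0$ whenever interior points $y^k$ converge to $z\in\mathcal K$. This is (P7), respectively (P7′), in [11].

**Interior Proximal Algorithm (IPA).** Given $\lambda_k>0$ and $\epsilon_k\ge0$, a *run* is a sequence $\{x^k\}_{k\ge0}\subset\mathcal V\cap\operatorname{int}\mathcal K$ such that, for $k\ge1$,
$$\lambda_kg^k+\nabla_1H(x^k,x^{k-1})\in\operatorname{Im}A^T\quad\text{for some }g^k\in\partial_{\epsilon_k}f(x^k).\tag{7}$$
The run is *exact* if $\epsilon_k\equiv0$. Runs exist by [11, Proposition 3.1].

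The axioms force $H$ to come from a kernel that behaves well on the closed cone.

**Proposition 3.1.** *Let $H\in\mathcal F_1(\mathcal K)\cup\mathcal F_2(\operatorname{int}\mathcal K)$. There is a continuous, strictly convex $h:\mathcal K\to\mathbb R$, of class $C^1$ on the interior, whose Bregman distance $D$ has the following properties.*

(a) *$E(z,x)=D(z,x)$ for interior $z$ and $x$. If $H$ is boundary continuous, this holds for all $z\in\mathcal K$.*

(b) *For every $z\in\mathcal K$, inequality (6) holds with $D$ in place of $E$, and $D(z,\cdot)$ has bounded level sets.*

(c) *If $H\in\mathcal F_2(\operatorname{int}\mathcal K)$, then $h$ is $C^2$ on the interior and*
$$0\prec\nabla^2h(sx+z)\preceq s^{-1}\nabla^2h(x)\qquad(x\in\operatorname{int}\mathcal K,\ z\in\mathcal K,\ 0<s\le1).\tag{8}$$

**Proof.** Let $Z=\mathcal K$ if $E$ is finite on $\mathcal K\times\operatorname{int}\mathcal K$, and let $Z=\operatorname{int}\mathcal K$ otherwise.

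*Step 1: the kernel.* Using (6) for $(x,y)$ and for $(y,x)$, we get, for $z\in Z$,
$$\langle\nabla_1H(x,y),z-x\rangle\le E(z,y)-E(z,x)\le\langle\nabla_1H(y,x),y-z\rangle.$$
The gap $\Gamma(z)$ between the two bounds is affine and nonnegative on $Z$. Fix $x$ and let $y\to x$. Since $\nabla_1H(y,x)\to0$, we have $\Gamma(x)=o(\|y-x\|)$. For fixed $z$, choose $\eta>0$ with $x-\eta(z-x)\in Z$. Then $\eta\Gamma(z)\le(1+\eta)\Gamma(x)$, so $\Gamma(z)=o(\|y-x\|)$ too.

For a convex combination $z_t=(1-t)z_0+tz_1$ of points of $Z$, put
$$\Psi(x)=(1-t)E(z_0,x)+tE(z_1,x)-E(z_t,x).$$
The two bounds give $|\Psi(y)-\Psi(x)|\le\Gamma(z_t)$. Thus $\Psi$ has zero derivative everywhere and is constant.

With $h=E(\cdot,e)$, it follows that $\ell_x=h-E(\cdot,x)$ is affine on $Z$. Moreover $\ell_x\le h$, with equality at $x$. So $h$ is convex on the interior, and the slope of $\ell_x$ is a subgradient at $x$. For $H\in\mathcal F_1(\mathcal K)$, all assertions now follow from the definition.

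*Step 2: the Hessian.* Let $H\in\mathcal F_2(\operatorname{int}\mathcal K)$, and restrict $h$ to the interior. For interior $z$, the function $x\mapsto\ell_x(z)=h(z)-H(x,z)$ is concave and $C^1$. Hence the slope of $\ell_x$ is a $C^1$ selection of $\partial h$. Therefore $h$ is $C^2$, and $E=D$ on interior pairs. Since $H(x,z)>0$ for $x\ne z$, the function $h$ is strictly convex.

Taking limits of $\ell_x(tz)/t$ as $t\to\infty$ shows that $\langle\nabla h(\cdot),z\rangle$ is concave for every $z\in\mathcal K$. Letting $z\to0$ in $-\ell_x(z)$ shows that $\psi(x)=\langle\nabla h(x),x\rangle-h(x)$ is convex. Now
$$h(x+z)-h(x)=\int_0^1\langle\nabla h(x+tz),z\rangle\,dt,\qquad h(x)-\frac{h(sx)}s=\int_s^1\frac{\psi(tx)}{t^2}\,dt.$$
The first function of $x$ is concave and the second is convex. Thus $\nabla^2h(x+z)\preceq\nabla^2h(x)$ and $s\nabla^2h(sx)\preceq\nabla^2h(x)$, which give the upper bound in (8). A null vector of $\nabla^2h(x)$ would be a null vector throughout $x+\mathcal K$, contradicting strict convexity. This proves (c).

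*Step 3: the boundary.* By (8), $\nabla^2h(x+se)\preceq s^{-1}\nabla^2h(e)$. Hence $|\partial_sh(x+se)|\le C(1+\ln(1/s))$ for $0<s\le1$, uniformly for $x$ in a bounded subset of the interior. So $h(\cdot+se)\to h$ uniformly on such sets as $s\downarrow0$, and $h$ extends continuously to $\mathcal K$. Inequality (6) for $D$ extends by continuity.

The function $h-h(\cdot+e)$ is convex, and $h(\cdot+e)$ is strictly convex on $\mathcal K$. Hence $h$ is strictly convex on $\mathcal K$, and
$$D(z,x)\ge D(z+e,x+e)=H(x+e,z+e).$$
This proves (b).

Finally, if $H$ is boundary continuous, then $Z=\mathcal K$, and $E(z,x)-D(z,x)$ does not depend on $x$. Both terms tend to zero along $x=z+se$ as $s\downarrow0$, so they are equal. □

From now on, $h$ and $D$ are those of Proposition 3.1. The next estimates are standard; compare [11, Theorem 3.1].

**Lemma 3.1.** *Let $\{x^k\}$ be a run with $H\in\mathcal F_1(\mathcal K)\cup\mathcal F_2(\operatorname{int}\mathcal K)$, and suppose that $\sum\epsilon_k<\infty$ and $\sum\lambda_k\epsilon_k<\infty$.*

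(a) *For $z\in X_*$, the sequence $D(z,x^k)$ converges and is at most $D(z,x^0)+\sum\lambda_j\epsilon_j$. In particular, the run is bounded.*

(b) *For $m\ge k\ge1$, we have $D(x^m,x^k)\le D(x^m,x^{k-1})+\lambda_k\sum_{j\ge k}\epsilon_j$.*

(c) *If $\sum\lambda_k=\infty$, every cluster point lies in $X_*$.*

**Proof.** By (7) and Proposition 3.1(b),
$$\lambda_k(f(x^k)-f(z))\le D(z,x^{k-1})-D(z,x^k)+\lambda_k\epsilon_k\qquad(z\in\mathcal V\cap\mathcal K).$$
Taking $z\in X_*$ gives (a) and $\sum\lambda_k(f(x^k)-f_*)<\infty$. Taking $z=x^{k-1}$ gives $f(x^k)\le f(x^{k-1})+\epsilon_k$, and then $z=x^m$ gives (b). The values $f(x^k)$ converge, and their limit is $f_*$ if $\sum\lambda_k=\infty$. Lower semicontinuity yields (c). □

**Theorem 3.1.** *Let $\{x^k\}$ be as in Lemma 3.1, with $\sum\lambda_k=\infty$. Suppose that $\mathcal K$ has at most one curved factor, or that $H$ is boundary continuous. Then $\{x^k\}$ converges to a solution of (1).*

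**Proof.** Suppose that $p\ne q$ are cluster points. Both lie in $X_*$, where $\mu(z)=\lim D(z,x^k)$ is defined. Call $\tau\ge0$ *admissible for $(p,q)$* if
$$\xi(x)=\tfrac12[(1+\tau)x+q-\tau p]\in\mathcal K\quad\text{for all }x\in\mathcal K\text{ near }p.$$
For such $\tau$, evaluate the tangent inequality $\ell_{x^k}\le h$ at the affine combination $\xi(x^k)$, along a subsequence tending to $p$. In the limit,
$$(1+\tau)h(p)+h(q)-\mu(q)-\tau(h(p)-\mu(p))\le2h\big(\tfrac{p+q}2\big)<h(p)+h(q).$$
That is,
$$\tau\mu(p)<\mu(q).\tag{9}$$
The value $\tau=0$ is always admissible, so $\mu(q)>0$, and likewise $\mu(p)>0$. (This case is essentially [10, Lemma 2.16].) If $H$ is boundary continuous, we already have a contradiction.

Now let $\mathcal K$ have at most one curved factor. Polyhedral factors do not restrict $\tau$. Indeed, let $L\ge0$ be one of their defining linear inequalities. If $L(p)=0$, then $L(\xi(x))\ge0$ on $\mathcal K$. If $L(p)>0$, then $L(\xi(x))>0$ near $p$.

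Let $p',q'$ be the components in the curved factor. If there is no such factor, or $p'=0$, or $p'+q'$ is interior, then every $\tau$ is admissible. This contradicts (9). The case $q'=0$ is symmetric.

In the remaining case, $p'$ and $q'$ lie on one boundary ray, so $q'=\tau p'$ with $\tau>0$. Then $\tau$ is admissible for $(p,q)$, and $1/\tau$ is admissible for $(q,p)$. By (9), $\tau\mu(p)<\mu(q)<\tau\mu(p)$, which is impossible. □

Theorem 3.1 contains parts (b) and (c) of [11, Theorem 3.2]. The condition $\sum\lambda_k=\infty$ is not printed there, but it is needed for the limit to be optimal.

## 4. Finite length of the iterates

In the next definition and two lemmas, $D$ can be any nonnegative function that vanishes on the diagonal.

**Definition 4.1.** For a finite or infinite list $x_0,x_1,\dots$ and $i\le k$, put $\delta_{ik}=\sqrt{D(x_k,x_i)}$. The list is *self-contracted* if $\delta_{jk}\le\delta_{ik}$ whenever $i\le j\le k$. A triple $i<j<k$ is *$\theta$-good* if
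$$\delta_{ik}\ge\delta_{jk}+\theta\delta_{ij}.$$

Sublists of a self-contracted list are self-contracted. Exact runs are self-contracted by Lemma 3.1(b).

**Lemma 4.1** (after [14, Lemma 11]). *Let $m\ge3$ and $0<\theta\le1$. If every $m$ indices of a self-contracted list contain a $\theta$-good triple, then*
$$\sum_k\delta_{k-1,k}\le m(m/\theta)^m\sup_k\delta_{0k}.$$

**Proof.** We may assume that the list ends at an index $N$. Put $\beta=\theta/m$. For a string of indices $q_1>\dots>q_l$ with $l\le m$, set $q_b=q_l$ for $l<b\le m$, and define
$$S_a=\sum_{b=a+1}^m\delta_{q_bq_a},\qquad S=\sum_{a=1}^m\beta^aS_a.$$
We always have $0\le S\le m\sup_k\delta_{0k}$.

Start with the string $(N)$. Given a string with no good triple, so that $l<m$, append $p=q_l-1$. No $S_a$ decreases, and $S$ increases by at least $\beta^m\delta_{p,p+1}$.

Any good triple in the new string has the form $p<q_j<q_a$. If there is one, delete $q_j$. This has three effects.

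- For $c<j$, the sum $S_c$ increases by $\delta_{pq_c}-\delta_{q_jq_c}\ge0$. For $c=a$, this adds at least $\theta\beta^{j-1}\delta_{pq_j}$ to $S$.
- The term $\beta^jS_j\le m\beta^j\delta_{pq_j}=\theta\beta^{j-1}\delta_{pq_j}$ is lost.
- For $c>j$, the sum $S_c$ gains a nonnegative term and receives the larger weight $\beta^{c-1}$.

So deletion does not decrease $S$. Delete until no good triple remains, then append again. On reaching the index $0$, we have $\beta^m\sum_k\delta_{k-1,k}\le S$. □

Good triples will come from the bounded rank of Bregman matrices.

**Lemma 4.2.** *For every integer $\kappa\ge1$ there are $M\ge2$ and $\theta\in(0,1]$ with the following property. Let $x_0,\dots,x_M$ be self-contracted, and put $r_j=\delta_{0j}$. Suppose that a matrix $(B_{aj})_{0\le a,j\le M}$, with zero diagonal and rank at most $\kappa$, and numbers $g_a\in[0,\kappa]$ satisfy, for $1\le a,j\le M$:*

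(R1) *$|B_{aj}-D(x_a,x_j)|\le\theta r_ar_j$ if $a>j$;*

(R2) *$r_a\le\kappa r_j$ and $|B_{aj}-g_aB_{0j}|\le\kappa r_ar_j$ if $a<j$;*

(R3) *$0\le B_{0j}\le\kappa r_j^2$.*

*Then the list has a $\theta$-good triple.*

**Proof.** Put $p=\kappa+3$ and $\varepsilon(\Lambda)=1/(p!\Lambda^p)$ for $\Lambda\ge1$. Consider a $p\times p$ matrix whose entries have modulus at most $\Lambda$, whose diagonal entries are at least $1$, and whose entries above the diagonal have modulus at most $\varepsilon(\Lambda)$. It is nonsingular, since each non-identity permutation contributes at most $1/p!$ in modulus to its determinant. Choose
$$M=p^2,\qquad R=2\kappa^2/\varepsilon(3\kappa^2),\qquad\theta=\varepsilon(3\kappa^3R)/6.$$

Suppose that there is no good triple. Then $r_1>0$, since otherwise $(0,1,2)$ is good. By (R2), all of $r_1,\dots,r_M$ are positive. For $1\le j<a$ we have $0\le r_a-\delta_{ja}<\theta r_j$, so $0\le r_a^2-D(x_a,x_j)\le2\theta r_ar_j$. The $M\times M$ matrices
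$$U_{ja}=\frac{r_a^2-B_{aj}}{r_jr_a},\qquad V_{ja}=U_{ja}+\frac{g_aB_{0j}}{r_jr_a}$$
have rank less than $p$, and they satisfy
$$U_{jj}=1,\quad|U_{ja}|\le3\theta\ \ (j<a),\quad|V_{ja}|\le2\kappa\ \ (a<j),\quad0\le V_{ja}-U_{ja}\le\kappa^2\frac{r_j}{r_a}.$$

Split $1,\dots,M$ into consecutive groups. A new group starts as soon as $r_j$ is at least $R$ times its value at the start of the current group.

If there are at least $p$ groups, restrict $V$ to the first indices of $p$ of them. Its entries above the diagonal have modulus at most $3\theta+\kappa^2/R$. The criterion with $\Lambda=3\kappa^2$ makes this submatrix nonsingular.

Otherwise one group contains $p$ indices. On them $r_j/r_a\le\kappa R$, and the criterion with $\Lambda=3\kappa^3R$ makes the corresponding submatrix of $U$ nonsingular. Both cases contradict the rank bound. □

We call $H$ *quasi-symmetric* if for each bounded $\Omega\subset\operatorname{int}\mathcal K$ there is $\kappa_0\ge1$ such that
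$$H(x,y)\le\kappa_0H(y,x)\qquad(x,y\in\Omega).\tag{10}$$
This is a local version of having a positive symmetry coefficient in the sense of [2].

**Lemma 4.3.** *Let $H\in\mathcal F_2(\operatorname{int}\mathcal K)$ satisfy (10) on a convex set $\Omega\subseteq\operatorname{int}\mathcal K$. There is $\kappa_1\ge1$, depending only on $\kappa_0$, such that*
$$\big|\sqrt{D(p,x)}-\sqrt{D(q,x)}\big|\le\kappa_1\sqrt{D(p,q)}\qquad(p,q,x\in\Omega).\tag{11}$$

**Proof.** Write $\|v\|_z^2=\langle\nabla^2h(z)v,v\rangle$. For $x,z\in\Omega$, put $x_s=x+s(z-x)$, $g(s)=\|z-x\|_{x_s}^2$ and $G(t)=\int_0^tg$. Then
$$D(x,x_t)=\int_0^tsg(s)\,ds,\qquad D(x,x_t)+D(x_t,x)=tG(t).$$
With $\mu=1/(2+2\kappa_0)$, inequality (10) gives
$$2\mu tG(t)\le\int_0^tsg(s)\,ds\le\mu tG(t)+t\big(G(t)-G(\mu t)\big).$$
Hence $G(\mu t)\le(1-\mu)G(t)$.

By (8), $\|v\|_{x_s}\le s^{-1/2}\|v\|_z$. Applying the Cauchy–Schwarz inequality on each interval $[\mu^{l+1},\mu^l]$, we obtain
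$$|\langle\nabla h(z)-\nabla h(x),v\rangle|\le\|v\|_z\int_0^1\sqrt{\frac{g(s)}s}\,ds\le\|v\|_z\sum_{l\ge0}\sqrt{(1-\mu)^lG(1)\ln(1/\mu)}.$$
Since $G(1)\le(1+\kappa_0)D(z,x)$, the right side is at most $C\|v\|_z\sqrt{D(z,x)}$, with $C=C(\kappa_0)$.

Now let $z_t=q+t(p-q)$ and $\eta>0$. The derivative of $\sqrt{D(z_t,x)+\eta}$ in $t$ has modulus at most $\frac C2\|p-q\|_{z_t}$. Also,
$$\int_0^1\|p-q\|_{z_t}^2\,dt=D(p,q)+D(q,p)\le(1+\kappa_0)D(p,q).$$
Integrating in $t$ and letting $\eta\downarrow0$ gives (11). □

**Theorem 4.1.** *Let $\mathcal K$ be any product of SOCs, and let $H\in\mathcal F_2(\operatorname{int}\mathcal K)$ be quasi-symmetric. Let $x^*\in X_*$, and let $\{x^k\}$ be a run with arbitrary $\lambda_k>0$ and*
$$\mathcal E:=\sum_{k\ge1}\Big(\lambda_k\sum_{j\ge k}\epsilon_j\Big)^{1/2}<\infty.$$

(a) *The length $\sum_k\|x^k-x^{k-1}\|$ is bounded by a finite number depending only on $H$, $x^0$, $x^*$ and $\mathcal E$. If $\sum\lambda_k=\infty$, the limit solves (1).*

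(b) *If one constant $\kappa_0$ works in (10) for all of $\operatorname{int}\mathcal K$, then*
$$\sum_{k\ge1}\sqrt{H(x^{k-1},x^k)}\le C(n,\kappa_0)\Big(\sqrt{D(x^*,x^0)}+\mathcal E\Big).\tag{12}$$

**Proof.** We have $\sum\epsilon_k<\infty$ and $\sum\lambda_k\epsilon_k\le\mathcal E^2$. By Lemma 3.1(a), the run lies in the bounded set
$$\{x:D(x^*,x)\le D(x^*,x^0)+\mathcal E^2\}.$$
Let $\Omega$ be the intersection of $\operatorname{int}\mathcal K$ with an open ball containing this set and $x^*$. Take $\kappa_0$ and $\kappa_1$ for $\Omega$.

Let $t_k$ be the $k$th partial sum of the series $\mathcal E$, with $t_0=0$. Define
$$\widetilde D((z,t),(x,t'))=D(z,x)+(t-t')^2.$$
For $m\ge k$ we have $(t_m-t_{k-1})^2-(t_m-t_k)^2\ge(t_k-t_{k-1})^2$. By Lemma 3.1(b), the list $(x^k,t_k)$ is therefore self-contracted for $\widetilde D$. The triangle inequality in $\mathbb R^2$ shows that $\widetilde D$ also satisfies (11).

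For a sublist $y_0,\dots,y_M$ of this list, take $B_{aj}=\widetilde D(y_a,y_j)$ and $g_a=1$. The rank of $B$ is at most $n+3$. By (11) and self-contractedness,
$$\sqrt{B_{0j}}\le\kappa_1r_j,\qquad\big|\sqrt{B_{aj}}-\sqrt{B_{0j}}\big|\le\kappa_1r_a,$$
$$r_a\le r_j+\kappa_1\delta_{aj}\le(1+\kappa_1)r_j\qquad(a<j).$$
Thus (R1)–(R3) hold with $\kappa$ depending only on $n$ and $\kappa_0$. Lemmas 4.2 and 4.1 give
$$\sum_k\sqrt{D(x^k,x^{k-1})}\le C(n,\kappa_0)\Big(\sup_k\sqrt{D(x^k,x^0)}+\mathcal E\Big).$$
Letting $p\to x^*$ in (11), we get $\sqrt{D(x^k,x^0)}\le\sqrt{D(x^*,x^0)}+\kappa_1\sqrt{D(x^*,x^k)}$. This proves (12) with the constant $\kappa_0$ of $\Omega$, and hence (b).

Choose $T$ with $Te-\Omega\subset\mathcal K$. By (8), $\nabla^2h\succeq\nabla^2h(Te)\succ0$ on $\Omega$. So $\|z-x\|\le C\sqrt{D(z,x)}$ there, and (a) follows from (12) and Lemma 3.1(c). □

The proof of Theorem 4.1, including Proposition 3.1, uses only that $\mathcal K$ is a closed convex cone with nonempty interior. The theorem therefore holds for every such cone, for example the semidefinite cone.

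## 5. Distances generated by a univariate function

The conditions (D1)–(D4) of the third construction in [11] require the following on $(0,\infty)$.

**(D)** The function $\phi$ is $C^2$ and strictly convex, $\phi''(0+)=+\infty$, $\phi'$ is strictly concave, and $t\phi'(t)-\phi(t)$ is convex. Moreover, $\langle\nabla h_\phi(\cdot),z\rangle$ is concave for all $z\in\mathcal K$, which is the SOC-concavity of $\phi'$.

Under (D), the distance $H_\phi(x,y)=D_\phi(y,x)$ belongs to $\mathcal F_2(\operatorname{int}\mathcal K)$; see [11, Lemma 4.2 and Proposition 4.4]. Here (6) is the gradient inequality for the convex function $D_\phi(z,\cdot)$. The regularized distances $H_\phi(x,y)+\frac\alpha2\|x-y\|^2$ are included, since they correspond to $\phi(t)+\alpha t^2/4$.

By (D), $\phi''$ is positive and nonincreasing, and $t\phi''(t)$ is nondecreasing. Since $d(s,t)$ is the integral of $|v-s|\phi''(v)$ between $s$ and $t$, we have
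$$d(s,t)\ge\tfrac12\phi''(\tau)(s-t)^2\quad(s,t\le\tau),\qquad d(s,t)\le t\tau\phi''(\tau)\quad(s\le t\le\tau).\tag{13}$$

**Proposition 5.1.** *Let $\phi$ satisfy (D). Suppose that for each $T>0$ there is $\gamma\in(0,1)$ such that $t^\gamma\phi''(t)$ is nondecreasing on $(0,T]$. Then $H_\phi$ is quasi-symmetric on every product of SOCs.*

**Proof.** For $s<t\le T$, the mean of $(t/v)^\gamma$ over $v\in[s,t]$ is at most $1/(1-\gamma)$. Hence
$$d(s,t)+d(t,s)=(t-s)(\phi'(t)-\phi'(s))\le\frac{\phi''(t)(t-s)^2}{1-\gamma}.$$
By (13) and (4), inequality (10) holds with $\kappa_0=2/(1-\gamma)$ wherever the spectral values are at most $T$. □

**Example 5.1.** Let $0<q<1$. Proposition 5.1 applies to
$$\phi(t)=\frac{t^{1+q}}{1+q}\qquad\text{and}\qquad\phi(t)=(1+t)\ln(1+t)+\frac{t^{1+q}}{1+q},$$
which are Examples 4.9 and 4.10 of [11], and to their regularizations. So Theorem 4.1 applies to all of them. For the first function, (12) holds with $\kappa_0=2/q$.

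We next show that an infinite slope at zero rules out finite length in general. The construction approaches the boundary tangentially, as in [12, Section 2.1]. It then fits a convex function to a prescribed path, an idea used for Euclidean gradient flows in [9].

**Proposition 5.2.** *Let $\mathcal K$ have a curved factor. Let $\phi\in C^2(0,\infty)$ satisfy $\phi''>0$ and $\phi'(0+)=-\infty$, and let $H(x,y)$ be either $D_\phi(x,y)$ or $D_\phi(y,x)$. There are a Lipschitz convex $f$, step sizes $\lambda_k\ge1$, and an exact run with $\mathcal V=\mathbb R^n$ that converges to a solution and has infinite length.*

**Proof.** We move in one curved factor and keep the other components fixed.

*Step 1: a curve.* Choose $\eta\in(0,\frac12]$ with $8\eta^2\max_{[1/2,3/2]}\phi''\le\frac14$. For $\tau\ge\tau_0$, with $\tau_0\ge1$ large, define $x(\tau)$ by its spectral values $s(\tau)<t(\tau)$ and its direction $\omega(\tau)$:
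$$t=1+\frac{\eta\sin\tau}{\tau},\qquad\phi'(s)=\phi'(t)-\frac{1+\mathrm e^{2\tau}}\tau,\qquad\omega=\frac{(1-\mathrm e^{-2\tau},\,2\mathrm e^{-\tau},\,0,\dots,0)}{1+\mathrm e^{-2\tau}}.$$
The function $s$ exists because $\phi'(0+)=-\infty$. It is $C^1$, and it decreases to zero when $\tau_0$ is large. Thus $x(\tau)$ is a convergent $C^1$ curve in the interior.

For $\sigma>\tau$, put $\rho=\mathrm e^{\tau-\sigma}$. Formula (5) becomes
$$D_\phi(x(\sigma),x(\tau))=d(s(\sigma),s(\tau))+d(t(\sigma),t(\tau))+\frac{t(\sigma)-s(\sigma)}{1+\mathrm e^{-2\sigma}}\cdot\frac{(1-\rho)^2}\tau.$$
Apply $-\partial_\tau$ to each term. The first gives a nonnegative number, since $s$ decreases. For the second, use $|\dot t|\le2\eta/\tau$ and
$$|t(\sigma)-t(\tau)|\le\frac{2\eta}\tau\min\{1,\sigma-\tau\}\le\frac{4\eta}\tau(1-\rho).$$
Its contribution is therefore at least $-(1-\rho)/(4\tau^2)$. In the third term, the first factor is at least $\frac12$ for large $\tau_0$, and
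$$-\partial_\tau\frac{(1-\rho)^2}\tau=\frac{2\rho(1-\rho)}\tau+\frac{(1-\rho)^2}{\tau^2}\ge\frac{1-\rho}{\tau^2}.$$
Consequently,
$$\langle\nabla^2h_\phi(x(\tau))\dot x(\tau),\,x(\sigma)-x(\tau)\rangle\ge\frac{1-\rho}{4\tau^2}\qquad(\sigma>\tau).\tag{14}$$

*Step 2: sampling.* For $\tau$ in a bounded interval, $\|x(\sigma)-x(\tau)\|\le C(1-\rho)$ for all $\sigma>\tau$. For either choice of $H$, and uniformly on that interval,
$$\frac{\nabla_1H(x(\tau),x(\tau'))}{\tau-\tau'}\to\nabla^2h_\phi(x(\tau))\dot x(\tau)\qquad\text{as }\tau-\tau'\downarrow0.$$
Cut $[\tau_0,\infty)$ at the points $(j+\frac12)\pi$ and subdivide each piece finely enough. We obtain $\tau_k\uparrow\infty$ such that $x^k=x(\tau_k)$ and $v^k=\nabla_1H(x^k,x^{k-1})$ satisfy, by (14),
$$\langle v^k,x^m-x^k\rangle\ge c_k:=\frac{(\tau_k-\tau_{k-1})(1-\mathrm e^{\tau_k-\tau_{k+1}})}{8\tau_k^2}>0\qquad(m>k\ge1).$$
At the points $(j+\frac12)\pi$, the number $t-1$ alternates in sign and has size of order $1/j$. Since $\lambda_+$ is Lipschitz, $\{x^k\}$ has infinite length.

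*Step 3: the objective.* Put $L_k(x)=c_k-\langle v^k,x-x^k\rangle$, so that $L_k(x^m)\le0$ for $m>k$. Choose $\mu_k\in(0,1]$ successively, so small that $\mu_k\|v^k\|\le1$ and $\mu_kL_k(x^j)\le\mu_jc_j$ for $1\le j<k$. Define
$$f=\max\Big\{0,\ \sup_{k\ge1}\mu_kL_k\Big\}.$$
This function is nonnegative and vanishes at $\lim x^k$. It is therefore finite, convex and $1$-Lipschitz, and the limit is a solution. The $k$th affine function is active at $x^k$, so $-\mu_kv^k\in\partial f(x^k)$. Thus (7) holds with $\lambda_k=1/\mu_k$ and $\epsilon_k=0$. □

For the converse on a single cone, quasi-symmetry is not available, so we divide $\operatorname{int}\mathcal K^n$ into cells. Fix $T>0$. For $\tau=2^{-l}T$, $l\ge0$, the $l$th *shell* is $\{\tau/2<\lambda_+\le\tau\}$. Its *inner cell* is the part where $\lambda_->\tau/4$. Its *outer cells* are the parts where $\lambda_-\le\tau/4$ and $\beta/2<w\le\beta$, with $\beta$ an integer power of $2$.

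**Lemma 5.1.** *Let $\phi$ satisfy (D), and let $n\ge3$. There are $m$ and $\theta$, depending only on $n$, such that every list of $m$ points in one cell that is self-contracted for $D_\phi$ has a $\theta$-good triple.*

**Proof.** We verify (R1)–(R3) on a sublist $x_0,\dots,x_M$. All constants $C$ below are absolute, and all ranks are at most $n+6$. So $\kappa$ depends only on $n$ and can be fixed first. Lemma 4.2 then determines $M$ and $\theta$.

For a nonnegative matrix $P$ with zero diagonal, put $\rho_j=\sqrt{P_{j0}}$. Call $P$ *regular* if, for $1\le a\le j$,
$$|P_{aj}-P_{0j}|\le C\rho_a(\rho_a+\rho_j),\qquad\rho_a\le C\big(\rho_j+\sqrt{P_{ja}}\big).\tag{15}$$
Taking $a=j$ gives $P_{0j}\le2C\rho_j^2$. By (3), a Bregman matrix is regular if the Hessian eigenvalues of its kernel lie in an interval $[\mu,4\mu]$ on a convex set containing the points.

*Inner cell.* The last observation applies to $h_\phi$ on the convex set $\{\lambda_-\ge\tau/4,\ \lambda_+\le\tau\}$. Take $B_{aj}=D_\phi(x_a,x_j)$ and $g_a=1$. Since $B_{ja}\le r_j^2$ for $a\le j$, (15) gives (R2) and (R3). Condition (R1) is trivial.

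*Outer cell.* Write $s_j=\lambda_-(x_j)$, and let $u_j,w_j,\omega_j$ be the values of $u,w,\omega$ at $x_j$. Split
$$D_\phi(x_a,x_j)=P^-_{aj}+P^+_{aj}+Q_{aj}$$
into the three terms of (5). Put $g_a=u_a/u_0\le4$.

Since $\lambda_+\in(\tau/2,\tau]$, the matrix $P^+$ is regular and $P^+_{0j}\le\tau^2\phi''(\tau)$.

We have $\tau\beta/8\le u_aw_j\le\tau\beta$. By the triangle inequality, $Q$ satisfies the second inequality in (15), $Q_{0j}\le8r_j^2$, and
$$|Q_{aj}-g_aQ_{0j}|=\tfrac14u_aw_j\big|\|\omega_a-\omega_j\|^2-\|\omega_0-\omega_j\|^2\big|\le Cr_a(r_a+r_j).\tag{16}$$

To handle $P^-$, colour each pair $i<j$ of the original list according to whether $s_j\ge s_i$, $s_i/2\le s_j<s_i$, or $s_j<s_i/2$. Choose an integer $K$ with $2^{-K}\le\theta/8$. For large $m$, Ramsey's theorem gives a monochromatic sublist of $KM+1$ points. Keep every $K$th point. One of three cases occurs.

*Case 1: $s_0\le s_1\le\dots\le s_M$.* For $P^-$, the numbers $\rho_j$ are nondecreasing, and $P^-_{0j}\le\tau^2\phi''(\tau)$ by (13). Let $\mu_j$ be the mean of $\phi''$ over $[s_0,s_j]$. Since $\phi''$ is nonincreasing, $\mu_j\le\mu_a$ for $a\le j$, and $\rho_j^2\ge\frac12\mu_j(s_j-s_0)^2$. Hence
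$$0\le(\phi'(s_j)-\phi'(s_0))(s_a-s_0)=\mu_j(s_j-s_0)(s_a-s_0)\le2\rho_a\rho_j.$$
By (3), $P^-$ is regular. Take $B=P^-+P^++Q$.

*Case 2: all $s_j$ lie in $[s_0/2,s_0]$.* On this interval $\phi''$ varies by a factor of at most $2$. So $P^-$ is regular, and $P^-_{0j}\le s_0^2\phi''(s_0)\le\tau^2\phi''(\tau)$. Take the same $B$.

*Case 3: $s_j\le\theta s_{j-1}/8$ for all $j\ge1$.* The numbers $\rho_j$ of $P^-$ are again nondecreasing. By (13), $r_j^2\ge\rho_j^2\ge s_0^2\phi''(s_0)/8$ for $j\ge1$, and
$$P^-_{aj}\le s_js_0\phi''(s_0)\le\theta r_ar_j\qquad(a>j\ge1).$$
Take $B=P^++Q$.

In every case, (R1) and (R3) hold. All three summands satisfy the second inequality in (15). Therefore, for $a<j$,
$$r_a^2\le C\big(r_j^2+D_\phi(x_j,x_a)\big)\le2Cr_j^2.$$
Finally, let $P$ be one of the matrices $P^\pm$ that occur in $B$. By (13) and the two upper bounds on $P_{0j}$,
$$|g_a-1|\le\frac{Cr_a}{\tau\sqrt{\phi''(\tau)}},\qquad P_{0j}\le Cr_j\,\tau\sqrt{\phi''(\tau)}.$$
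So $|g_a-1|P_{0j}\le Cr_ar_j$. Together with (15) and (16), this proves (R2). □

**Theorem 5.1.** *Let $\mathcal K=\mathcal K^n$ with $n\ge3$, and let $\phi$ satisfy (D). The following are equivalent.*

(a) *$\phi'(0+)>-\infty$.*

(b) *For every solvable problem (1) and all positive step sizes, every exact run with $H_\phi$ has finite length.*

(c) *$H_\phi$, with $\phi$ extended continuously to $0$, is boundary continuous.*

*When they hold, the length is bounded in terms of $\phi$, $n$, $x^0$ and any one solution $x^*$.*

**Proof.** Proposition 5.2 shows that (b) implies (a). Under (a), $\nabla h_\phi$ is bounded on bounded sets, which gives (c).

Suppose that (a) fails, and let $z\ne0$ be a boundary point. Choose $\omega(y^k)\to\omega(z)$ with $\omega(y^k)\ne\omega(z)$, and put $\lambda_+(y^k)=\lambda_+(z)$. Let $\lambda_-(y^k)\to0$ so fast that the last term of (5) for $D_\phi(z,y^k)$ is at least $1$. Then $y^k\to z$, so (c) fails.

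It remains to prove (b) and the bound under (a). By Lemma 3.1, an exact run is self-contracted and satisfies $\lambda_+(x^k)\le T$, where $T$ depends only on $\phi,n,x^0,x^*$. Below, $C$ depends only on $\phi,n,T$. For interior points with $\lambda_+\le T$, the lower bound on the Hessian and the boundedness of the gradient give
$$C^{-1}\|z-x\|^2\le D_\phi(z,x)\le C\|z-x\|.\tag{17}$$

On the outer cells of the $l$th shell,
$$2^{-l-2}T\phi''(T)\le w\le\phi'(T)-\phi'(0+).$$
So this shell has at most $C(l+1)$ nonempty cells. Its points have norm at most $2^{-l}T$.

Call $(i,j)$ a *link* if $i<j$ are consecutive visits of the run to the same cell. By Lemma 5.1, Lemma 4.1 and (17), the sum of $\delta_{ij}$ over the links of one cell in the $l$th shell is at most $C2^{-l/2}$.

Consider the step from $x^k$ to $x^{k+1}$.

- If there is a link $(k,j)$, the step has length at most $C(\delta_{kj}+\delta_{k+1,j})\le2C\delta_{kj}$.
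- If there is a link $(i,k+1)$, it has length at most $C\delta_{k,k+1}\le C\delta_{i,k+1}$.
- Otherwise $x^k$ is the last iterate in its cell, and $x^{k+1}$ is the first in its cell. We bound the step by $\|x^k\|+\|x^{k+1}\|$.

Each link is used at most twice, and each cell contributes at most two norms in the last case. Therefore
$$\sum_k\|x^{k+1}-x^k\|\le C\sum_{l\ge0}(l+1)2^{-l/2}<\infty.\qquad\square$$

**Example 5.2.** Let $\phi'(t)=\int_0^1t^q\,dq=(t-1)/\ln t$. Condition (D) follows by averaging the power kernels, and $\phi'(0+)=0$. So Theorem 5.1 gives finite length. Theorem 4.1 does not apply, because $d(t,0)/d(0,t)\sim\ln(1/t)$ as $t\downarrow0$.

**Example 5.3.** Take the entropy $\phi(t)=t\ln t-t$ on $\mathcal K^n$, $n\ge3$, with either order of the arguments [11, Examples 4.3 and 4.8]. Every exact run with $\sum\lambda_k=\infty$ converges to a solution by Theorem 3.1. By Proposition 5.2, some of these runs have infinite length.

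## 6. Conclusions

On a single curved cone, the boundary continuity used in [11] is unnecessary for convergence in the classes $\mathcal F_1(\mathcal K)$ and $\mathcal F_2(\operatorname{int}\mathcal K)$. For distances from the third construction, it characterizes finite length of all exact runs. On arbitrary products, quasi-symmetry gives finite length throughout $\mathcal F_2(\operatorname{int}\mathcal K)$, with errors allowed as in Theorem 4.1.

We have not decided whether $\phi'(0+)>-\infty$ alone suffices on products. Proposition 5.2 shows that it is necessary whenever one factor is curved. Our constants grow rapidly with the dimension, and we have not tried to optimize them.
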